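# Learning Gaussian mixtures in polynomial time from quantum samples with hidden labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a mixture of $K$ Gaussians in $d$ dimensions whose means, covariances and inverse covariances have norm at most $\kappa$. A quantum sample with hidden label is the square-root amplitude of one component, drawn according to the mixture weights, with the index withheld. We prove that such samples suffice to learn, in time $\mathrm{poly}(K,d,\kappa,1/\epsilon)$, a quantum circuit that prepares their average state within trace distance $\epsilon$. Measuring its output samples the mixture within total variation distance $\epsilon$. No separation, lower bound on the weights or initial guess is needed. The input is stronger than classical data, and the output is a circuit rather than a list of parameters. For classical data, statistical query algorithms require complexity $d^{\Omega(K)}$ when $d\ge\mathrm{poly}(K)$.

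## I. Introduction

The Gaussian mixture model (GMM) is a standard target of quantum machine learning. Miyahara, Aihara and Lechner [1], and independently Kerenidis, Luongo and Prakash [2], gave quantum versions of the expectation-maximization (EM) algorithm for it. These make one iteration cheap in the number of data points. They do not guarantee that the iterations find a good model, and for the related $q$-means algorithm the exponential saving has been reproduced classically [3].

Finding a good model is the difficult part. The known classical algorithms for general covariances take time at least exponential in $K$ [4,5]. The recent bound of Chen and Kalavasis is $d^{\mathrm{poly}(1/\pi_{\min})\log(1/\epsilon)}$, where $\pi_{\min}$ is the smallest weight [6]. Polynomial time is known for location mixtures [7]. In general, for $d\ge\mathrm{poly}(K)$, a statistical query algorithm needs either $2^{d^{\Omega(1)}}$ queries or accuracy $d^{-\Omega(K)}$, even when $\kappa=\mathrm{poly}(K)$ [8]. Density estimation is also hard under lattice assumptions [9].

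The algorithm of Ref. [1] suggests a different input. Its central state has a data register and a label register, and measuring the label leaves a superposition over one random cluster. We study a population analogue in which the clusters are the true components and the label is never shown. The learner receives copies of

$$\rho=\sum_{k=1}^K\pi_k|G_k\rangle\langle G_k|,\qquad G_k(x)=\sqrt{\mathcal N(x;\mu_k,\Sigma_k)},\tag{1}$$

where

$$\|\mu_k\|\le\kappa,\qquad \kappa^{-1}I\preceq\Sigma_k\preceq\kappa I.\tag{2}$$

Measuring $x$ gives an ordinary sample of the GMM. We show that a circuit preparing $\rho$ can be learned in time polynomial in $K,d,\kappa$ and $1/\epsilon$.

This is also a tomography theorem for mixtures of pure bosonic Gaussian states with real wavefunctions. A single Gaussian state can be learned efficiently [10]. The closest quantum result we know is that of Arulandu, Chen, Chen, Li and Ma [11], who find a nearly closest pure Gaussian state in time $d^{\mathrm{poly}(1/\epsilon)}$. A component of $\rho$ may have fidelity only $1/K$, and their bound is then exponential in $K$. We know of no earlier algorithm for Eq. (1) that is polynomial in both $K$ and $d$. That quantum samples can remove lattice hardness was observed for learning with errors in Ref. [12].

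We use random purification [13], density-matrix exponentiation [14] and a metric of Sra [15]. Several other ideas are borrowed:

- Rotation invariance as a test for equal Gaussians goes back to Kac [16].
- Annealing a mixture fit is the idea of Ref. [17].
- Negative-curvature steps are standard in tensor decomposition [18].
- Our use of a spectral gap follows the centering and Mazur-map arguments of Ref. [19].
- The linear form of the continuity equation comes from optimal transport [20].

Section II collects facts about Gaussians. Section III describes the algorithm, and Sec. IV states and proves the theorem. Sections V and VI discuss its scope. The appendices contain the quantum subroutines and three inequalities.

## II. Classical preliminaries

### A. Gaussian amplitudes

Let $g_k$ and $h_k$ be the amplitudes with covariance $\Sigma_k$ and means $0$ and $\sqrt2\mu_k$, respectively. Let $g_0$ be the standard Gaussian amplitude. For centered amplitudes $g,g'$ with covariances $\Sigma,\Sigma'$, put

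$$D(g,g')=-\ln\langle g|g'\rangle=\tfrac12\ln\det\tfrac{\Sigma+\Sigma'}2-\tfrac14\ln\det(\Sigma\Sigma').$$

Sra proved that $\sqrt D$ is a metric in every dimension [15]. In particular, $D(g,g'')\le2D(g,g')+2D(g',g'')$. The function $D$ is additive on tensor products and invariant under linear changes of variables. Adding means can only decrease an overlap. We abbreviate $D(g_k,g_l)$ to $D(k,l)$.

### B. Rotations of copies

An orthogonal $N\times N$ matrix acts unitarily on $N$ registers by mixing their arguments. This action fixes $g^{\otimes N}$ for every centered $g$. Let $R_\theta$ be the planar rotation by $\theta$, and let $R=R_{\pi/4}$. Then

$$R(G_k\otimes G_k)=g_k\otimes h_k.$$

For $N=2^j$, let $\mathsf H_N$ be the $j$th Kronecker power of the $2\times2$ matrix $R$. Write $g_{\mathbf k}=\bigotimes_rg_{k_r}$.

**Lemma 1.** For any centered Gaussians, let $t=\langle g_{\mathbf k}|\mathsf H_N|g_{\mathbf l}\rangle$ and

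$$\Delta=\inf_{g}\sum_r\,[D(g_{k_r},g)+D(g_{l_r},g)],$$

where $g$ ranges over centered Gaussians. Then $\Delta/13\le-\ln t\le2\Delta$.

### C. A Euclidean embedding

**Lemma 2.** For any distribution of a label $k$, there are a centered Gaussian $o$ and real matrices $\psi_k$ such that

$$\mathbb E\,\psi_k=0,\qquad D(o,g_k)\le\|\psi_k\|_F^2,\qquad\|\psi_k-\psi_l\|_F^2\le C\,D(k,l),$$

with $C$ an absolute constant. Both $\|\psi_k\|_F$ and $\|\ln\Sigma_o\|_F$ are at most $\mathrm{poly}(d,\kappa)$.

Both lemmas are proved in Appendix B.

## III. Quantum algorithm for learning the GMM

### A. Overview

Put $\Lambda=\max(K,d,\kappa,1/\epsilon,10)$, $L=\ln\Lambda$ and $\eta=\Lambda^{-c_*}$. The large constant $c_*$ is fixed last, and no other constant in the analysis of steps I–III depends on it. We use the following terms.

- "Poly" means $\Lambda^{O(1)}$.
- *Noticeable* means at least $\Lambda^{-O(1)}$.
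- *Negligible* means at most $\Lambda^{O(1)}\eta^{\Omega(1)}$.

The symbols $\approx,\lesssim,\gtrsim$ denote $=,\le,\ge$ up to a negligible additive error. For operators on $L^2(\mathbb R^d)$ the error is in trace norm. The letters $C,c$ denote positive absolute constants that may change between lines.

A *frame* of a positive operator $\tau$ is a map $\Psi:\mathbb C^r\to L^2(\mathbb R^d)$ with $\Psi\Psi^\dagger=\tau$. Appendix A explains how copies of a low-rank state let us estimate matrices $\Psi^\dagger O\Psi$ in one fixed, unknown frame. It also defines the truncation $[\tau]_\lambda$, which has rank at most $2/\lambda$. All optimization below is classical and uses these estimates.

The algorithm first collects explicit centered Gaussians, called *anchors*. The aim is to join almost all components, by weight, to anchors through chains of inverse-polynomial overlaps. It then learns a Hamiltonian that transports $g_0$ to $\rho$.

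> **Algorithm 1.**
> 1. Start with no anchors, and repeat lines 2–4 $K$ times.
> 2. Remove the means and suppress the components near old anchors (step I).
> 3. Concentrate the state near components of noticeable weight (step II).
> 4. Find a new anchor by annealing (step III).
> 5. Solve a continuity equation and compile the circuit (step IV).

### B. Step I: Removal of the means and phases

Let $\mathcal Q=\{1,x_a,x_ax_b,\partial_a\partial_b\}$, and for a frame $\Psi$ let $M_Q=\Psi^\dagger Q\Psi$. Call a complex symmetric matrix $S$ *admissible* if

$$\|S\|\le1,\qquad\|M_QS-S\overline{M_Q}\|\le\eta^{20}\quad(Q\in\mathcal Q).\tag{3}$$

The map $v\mapsto S\bar v$ serves as complex conjugation in the unknown frame.

We twice maximize $\|\Xi S\bar\Xi\|_F$ over a convex set of matrices $S$ that is invariant under multiplication by phases. Here $\Xi\succeq0$ has rank at most $K$, up to a negligible error. Maximizing the real part of each of the $K^2$ entries in the leading eigenbasis of $\Xi$ is a convex program. The best of these solutions is within a factor $K$ of the optimum, which is enough.

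First take a frame $\Psi_\rho$ of $\rho$ with $r=K$, and define

$$\Theta=\sum_{a,b}S'_{ab}\,\Psi_\rho e_a\otimes\Psi_\rho e_b,\qquad\sigma=\mathrm{tr}_2\big[R|\Theta\rangle\langle\Theta|R^\dagger\big].$$

Maximize with $\Xi=\Psi_\rho^\dagger\Psi_\rho$ over admissible $S'$ that satisfy $\langle g|\sigma|g\rangle\le\eta^{20}$ for every old anchor $g$. This fixes $\sigma$, which has trace at most one.

Next let $\tau_0=\mathrm{tr}_2[R(\rho\otimes\rho)R^\dagger]$, and let $\Psi$ be a frame of $[\tau_0]_{\eta^{40}}$. Maximize with $\Xi=\Psi^\dagger\sigma\Psi$ over admissible $S$. Set $V_0=\Xi/\|\Xi\|_F$, and for Hermitian $V$ define

$$X(V)=\sigma\Psi\Big[\tfrac12S\bar VS^\dagger+\tfrac14\big(SS^\dagger V+VSS^\dagger\big)\Big]\Psi^\dagger\sigma.$$

### C. Step II: Selection of a core

The following *ascent routine* applies to a function $Z(V,g)$ that is a homogeneous polynomial of degree $n\ge3$ in $V$. Here $\|V\|_F=1$ and $g$ is a centered Gaussian. The routine tries two kinds of move.

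- Replace $V$ by the normalization of $(1-hZ)V+\frac hn\nabla_VZ+\alpha\xi$. Here $\xi$ is zero, or plus or minus a top unit eigenvector of the Hessian on $V^\perp$.
- Replace $\Sigma_g$ by $\Sigma_g^{1/2}e^{\pm\alpha E}\Sigma_g^{1/2}$, with $E$ in an orthonormal basis of the symmetric matrices.

It accepts any move that raises the estimated value by $\alpha^8$, and stops when none does. The parameters $h$ and $\alpha$ are set in Lemma 5.

Step II runs this routine from $V_0$, without the variable $g$, on

$$Z(V)=\mathrm{Re}\,\mathrm{tr}\big[\mathsf H_4\,X(V)^{\otimes4}\big].\tag{4}$$

Call the result $V_*$, and put $\mathsf Y=X(V_*)$.

### D. Step III: Annealing of an anchor

Let $n$ be a sufficiently large constant power of two. On $n+1$ registers, let $U_\theta$ rotate by $\theta$ in the plane spanned by $(1,\dots,1,0)/\sqrt n$ and $(0,\dots,0,1)$. Define

$$\mathsf F=(1\otimes\langle g|)\,U_\theta\,(1\otimes|g\rangle),\qquad F_{\mathbf{pq}}(g)=\langle g_{\mathbf p}|\mathsf F|g_{\mathbf q}\rangle\in(0,1].$$

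Write $\ell_\theta(g,k)$ for $-\ln F_{\mathbf{pq}}(g)$ when all $2n$ labels equal $k$. The next lemma is proved in Appendix B.

**Lemma 3.** Let $0\le\theta\le\pi/2$.

(a) The function $-\ln F_{\mathbf{pq}}$ is convex along every curve $\Sigma_g^{1/2}e^{tE}\Sigma_g^{1/2}$. For $\|E\|_F=1$, its first two derivatives are bounded by $\mathrm{poly}(d)$.

(b) $-\ln F_{\mathbf{pq}}(g)\le2\sum_r[D(g,g_{p_r})+D(g,g_{q_r})]$.

(c) $-\ln F_{\mathbf{pq}}(g)\ge\frac1{2n}\sum_r[\ell_\theta(g,p_r)+\ell_\theta(g,q_r)]$.

(d) $\sqrt{\ell_\theta(g,k)}\le\sqrt{\ell_\theta(g,p)}+2\sqrt{D(p,k)}$, and $\ell_{2\theta}\le4\ell_\theta$.

(e) If $e^{t_a}$ are the eigenvalues of $\Sigma_g^{-1}\Sigma_k$, then

$$\ell_\theta(g,k)=\tfrac12\sum_a\ln\big(1+\sin^2\theta\,\sinh^2(t_a/2)\big).$$

In particular, $\ell_{\pi/2}(g,k)=2D(g,g_k)$.

The objective of step III is

$$Z(V,g)=\mathrm{Re}\,\mathrm{tr}\Big[\mathsf H_{2n}\big(X(V)^{\otimes n}\otimes\mathsf Y^{\otimes n}\mathsf F\,\mathsf Y^{\otimes n}\big)\Big].\tag{5}$$

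Start with $g=g_0$ and the largest angle $\theta=2^{-j}\pi/2$ below $1/(d\kappa)$. Double $\theta$ until it reaches $\pi/2$. After each doubling, run the ascent routine a constant number of times. Each run starts from $V_0$ and the current $g$. The final $g$ is the new anchor.

### E. Step IV: Construction of the circuit

Let $\tau_1$ be the uniform mixture of $\tau_0$ and the anchors. Let $\tau$ be the uniform mixture of the following states, with parameters on a fine grid:

1. $\mathrm{tr}_2[R_\theta(\rho\otimes\rho)R_\theta^\dagger]$ for $0\le\theta\le\pi/4$;
2. $\mathrm{tr}_2[R_\theta(\tau_1\otimes\tau_1)R_\theta^\dagger]$ for $0\le\theta\le\pi/2$;
3. the centered Gaussians with covariance $(1-s)I+s\Sigma_g$, for anchors $g$ and $0\le s\le1$.

In this step, $\Psi$ denotes a frame of a truncation of $\tau$. Let $\Omega_j$ range over the generators $-i\partial_a$ and $-\frac i2(x_b\partial_a+\partial_ax_b)$ of affine changes of variables. Put $H_j=\sin(\delta\Omega_j)/\delta$ for a small $\delta$. Solve the convex program

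$$\min_{B_j=B_j^\dagger,\ \|B_j\|\le\beta}\ \Big\|\rho-|g_0\rangle\langle g_0|+i\sum_j\big[H_j,\Psi B_j\Psi^\dagger\big]\Big\|_1.\tag{6}$$

Lemma 8 sets the parameters, and Lemma 9 turns the solution into a circuit.

## IV. Analysis of errors and runtime

### A. Main result

**Theorem 1.** There is a quantum algorithm with the following property. It is given $K,d,\kappa,\epsilon$ and copies of any state (1) that satisfies (2), encoded as in Appendix A. It runs in time $\mathrm{poly}(K,d,\kappa,1/\epsilon)$. With probability at least $2/3$, it outputs a classical description of a circuit that prepares, from the all-zero input, a state $\tilde\rho$ with

$$\tfrac12\|\tilde\rho-\rho\|_1\le\epsilon.$$

In particular, measuring $\tilde\rho$ samples the GMM within total variation distance $\epsilon$.

The proof uses a graph whose vertices are the anchors and the $g_k$ with $\pi_k\ge\eta^{50}$. Two vertices are adjacent if their overlap is at least $\eta^{50}$. Let $\mathcal U$ be the set of component vertices that are not connected to an anchor. Put $\epsilon_1=c\epsilon^2$ with $c$ small. Sections IV B–E analyze a round in which $\mathcal U$ has weight at least $\epsilon_1$.

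### B. Error analysis of step I

Until Sec. IV F, labels range over the components with $\pi_k\ge\eta$, unless stated otherwise. Put $m_k=\Psi^\dagger g_k$.

**Lemma 4.** There are numbers $\nu_k\ge0$ and $s_k\in\mathbb C$, and a symmetric matrix $W$, with the following properties.

(a) $\sigma\approx\sum_{k,l}W_{kl}|g_k\rangle\langle g_l|$, where $W_{kk}=\nu_k^2$, $\ 0\le W_{kl}\le\nu_k\nu_le^{-D(k,l)}$ and $\nu_k\lesssim\pi_k$.

(b) $\nu_k\langle g|g_k\rangle\approx0$ for every old anchor $g$.

(c) $S\bar m_k\approx s_km_k$, $\ |s_k|\lesssim1$, and $(s_k-s_l)e^{-D(k,l)}\approx0$.

(d) $m_k^\dagger m_l\approx\Gamma_{kl}:=\langle g_k|\tau_0|g_l\rangle$, and $\pi_k^2e^{-D(k,l)}\le\Gamma_{kl}\le e^{-D(k,l)/52}$.

(e) For some $k$, the product $\nu_k|s_k|$ is noticeable.

*Proof.* We first treat both frames together. Let $G$ be $G_k$ in the first frame or $g_k$ in the second. There is a vector $z$ with $\|z\|\le1/\eta$ and $\|G-\Psi z\|\le\eta^{19}$. In the first frame the representation is exact. In the second it follows from $\tau_0\succeq\pi_k^2|g_k\rangle\langle g_k|$ and Eq. (A1).

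The number operator of $G$ is

$$N_G=-\nabla^T\Sigma\nabla+\tfrac14(x-\mu)^T\Sigma^{-1}(x-\mu)-\tfrac d2.$$

It is a real combination of $\mathcal Q$ with poly coefficients. It satisfies $N_GG=0$, $N_G\succeq1-|G\rangle\langle G|$ and $\|N_G\Psi\|\le\mathrm{poly}$. For $\chi=\Psi S\bar z$, Eq. (3) gives

$$\langle\chi|N_G|\chi\rangle\le\|z\|\,\|\Psi^\dagger N_G\Psi z\|+\mathrm{poly}\cdot\eta^{18}\le\mathrm{poly}\cdot\eta^{18}.$$

Hence $\chi=sG+O(\mathrm{poly}\cdot\eta^9)$ for a scalar $s$. Apply $\Psi^\dagger$ and use Eq. (3) with $Q=1$. This gives $S\bar m=sm+O(\mathrm{poly}\cdot\eta^9)$ for $m=\Psi^\dagger G$.

For two such Gaussians $G,G'$, the number $m^\dagger m'$ is real and at least $\eta^2\langle G|G'\rangle-\eta^{40}$. Taking $G'=G$ shows that $|s|\lesssim1$. Symmetry of $S$ gives $m^\dagger S\bar m'=m'^\dagger S\bar m$, and therefore $(s-s')\langle G|G'\rangle\approx0$. In the second frame this proves (c).

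In the first frame, call the scalars $s'_k$. Write $\Psi_\rho=\Psi_0O^\dagger$, where $O$ is unitary and $\Psi_0e_k=\sqrt{\pi_k}G_k$ for all $K$ components. With $z_k=Oe_k/\sqrt{\pi_k}$,

$$\Theta=\sum_{k=1}^K\pi_k(\Psi_\rho S'\bar z_k)\otimes G_k\approx\sum_k\pi_ks'_k\,G_k\otimes G_k.$$

Each omitted term has norm at most $\sqrt\eta$. Put $\nu_k=\pi_k|s'_k|$ and $W_{kl}=\nu_k\nu_l\langle h_k|h_l\rangle$. Since $\langle h_k|h_l\rangle\le\langle G_k|G_l\rangle$, the phases of $s'_k$ and $s'_l$ cancel in $\sigma$ up to a negligible error. This proves (a). Part (b) follows from the anchor constraint, because all terms in the expansion of $\langle g|\sigma|g\rangle$ are nonnegative.

For (d), write $\Gamma_{kl}=\sum_{a,b=1}^K\pi_a\pi_b\langle v_{abk}|v_{abl}\rangle$, where $v_{abk}=(\langle g_k|\otimes1)R(G_a\otimes G_b)$. Every term is positive, and $a=b=k$ gives the lower bound. The normalization $\hat v$ of $v_{abk}$ is a Gaussian amplitude, and

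$$\|v_{abk}\|=\langle g_k\otimes\hat v|R|G_a\otimes G_b\rangle.$$

Deleting the means and applying Lemma 1 gives $\|v_{abk}\|\le e^{-D(k,a)/26}$. The upper bound follows from the triangle inequality.

For (e), consider $S'=O1_{\mathcal U}O^T$, where $1_{\mathcal U}$ is the diagonal projector onto $\mathcal U$. Its defect in Eq. (3) consists of the entries $\sqrt{\pi_k\pi_l}\langle G_k|Q|G_l\rangle$ with $k\in\mathcal U$ and $l\notin\mathcal U$. Since $|\langle G_k|Q|G_l\rangle|\le\mathrm{poly}\cdot\langle G_k|G_l\rangle$, each is at most $\mathrm{poly}\cdot\eta^{25}$. The anchor constraints also hold. The objective is at least $\max_{k\in\mathcal U}\pi_k^2\ge(\epsilon_1/K)^2$. Since the objective is at most $\|\Theta\|$, some $\nu_k$ is noticeable for the computed $S'$. By (a) and (d), the second matrix $\Xi$ then has noticeable norm.

The truncation of $\tau_0$ is a real operator, so the second frame equals $\Psi_0O^\dagger$ for some real $\Psi_0$ and unitary $O$. The matrix $OO^T$ is admissible. Its objective is $\approx\|\Xi^2\|_F$, because $\sigma$ is real up to a negligible error. Thus the computed $S$ makes $S\bar\Xi\approx\sum W_{kl}s_km_km_l^T$ noticeable, which gives (e). ∎

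We now expand the objectives. For a pair $i=(k,l)$, put

$$u_i=\tfrac12|s_ks_l|\,(m_lm_k^\dagger+m_km_l^\dagger),\qquad a_i=\langle u_i,V\rangle.$$

For $j=(k',l')$, Lemma 4(d) gives

$$\langle u_i,u_j\rangle\approx\mathcal G_{ij}:=\tfrac12|s_ks_ls_{k'}s_{l'}|\,(\Gamma_{kk'}\Gamma_{ll'}+\Gamma_{kl'}\Gamma_{lk'})\ge0.\tag{7}$$

With $v_{kl}=m_k^\dagger Vm_l$, parts (a) and (c) give

$$X(V)\approx\sum W_{k'k}\,x_{kl}\,W_{ll'}\,|g_{k'}\rangle\langle g_{l'}|,$$

where $x_{kl}=\frac12s_k\bar s_l\bar v_{kl}+\frac14(|s_k|^2+|s_l|^2)v_{kl}$. Thus

$$|x_{kl}-a_{(k,l)}|\le C|s_k-s_l|\,|v_{kl}|.\tag{8}$$

In Eq. (4), the coefficient of $x_{kl}$ is at most $\mathrm{poly}\cdot e^{-cD(k,l)}$, by Lemmas 1 and 4(a). So Lemma 4(c) lets us replace $x_{kl}$ by $a_{(k,l)}$. Uniformly on the unit ball, $Z\approx Z_0$, where

$$Z_0=\sum\ \langle g_{\mathbf l'}|\mathsf H_4|g_{\mathbf k'}\rangle\prod_{r=1}^4W_{k'_rk_r}\,a_{(k_r,l_r)}\,W_{l_rl'_r}.\tag{9}$$

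Lemma 6 will show that $\mathsf Y\approx\sum Y_{kl}|g_k\rangle\langle g_l|$ with $0\le Y_{kl}\le\mathrm{poly}$. Given this, Eq. (5) has the same expansion, with $\mathsf H_{2n}$, a product over $n$ values of $r$, and the extra factor

$$F_{\mathbf{pq}}(g)\prod_{r=1}^nY_{k'_{n+r}p_r}\,Y_{q_rl'_{n+r}}.\tag{10}$$

We call an assignment of all summation labels a *configuration*, and each factor $WaW$ a *leg*.

At the starting point, $a_{(k,l)}(V_0)\approx|s_ks_l|(\Gamma W\Gamma)_{kl}/\|\Xi\|_F\ge0$. Moreover, $a_{(k,k)}(V_0)$ is noticeable whenever $\nu_k$ and $|s_k|$ are.

### C. Error analysis of the ascent routine

The algorithm cannot see the numbers $a_i$. The next lemma shows that they nevertheless stay essentially nonnegative.

**Lemma 5.** Suppose the routine starts at $V_0$ with $Z_0\ge\Lambda^{-M}$ for a constant $M$. For suitable $h,\alpha$, it stops after $(\Lambda/\eta)^{O(1)}$ moves without decreasing $Z_0$. At its endpoint, put $b_i=(nZ_0)^{-1}\partial Z_0/\partial a_i$. Then:

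(a) $a_i\gtrsim0$, $\ b_i\gtrsim0$, and $V\approx\sum_ib_iu_i$;

(b) $\nabla_V^2Z_0(\xi,\xi)\lesssim nZ_0\|\xi\|_F^2$ for every $\xi\perp V$ of poly norm;

(c) $\nabla_gZ_0\approx0$.

*Proof.* By polarization, the gradients and Hessians in $V$ of $Z$ and $Z_0$ also differ negligibly, with no dependence on the dimension. Let $h$ be a small inverse poly. Put $\zeta=\eta^{c_1}$ and $\alpha=h\zeta\Lambda^{-M}/4$. Choose $c_1$ so small that all approximation errors so far are much less than $\alpha^8$.

We show by induction that $a_i\ge-\zeta$ for all $i$. A negative summand of $\partial Z_0/\partial a_i$ contains a factor $a_j\in[-\zeta,0)$. Let $y$ be the absolute value of the product of its other factors. If $y\le\Lambda^{-M'}$ for all negative summands, where $M'$ is a large constant, then

$$\partial Z_0/\partial a_i\ge-\zeta\Lambda^{-M}/(8K^2).\tag{11}$$

Otherwise, some negative summand has all its other factors noticeable in absolute value. Since $n\ge3$, it has a third leg besides the differentiated leg and the leg of $a_j$. The $a$-factor of that leg exceeds $\zeta$ in absolute value, so it is positive. Copy the labels of this leg to every undifferentiated leg. By Lemma 1, minus the logarithm of the $\mathsf H$-factor grows by at most a constant factor. We obtain a positive noticeable summand. It outweighs all negative summands, whose total is at most $\mathrm{poly}\cdot\zeta$. So Eq. (11) holds in both cases.

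By Eqs. (7) and (11), after a move we have

$$a_j\ge-(1-h\Lambda^{-M})\zeta-\tfrac14h\zeta\Lambda^{-M}-2\alpha>-\zeta.$$

Normalization preserves this bound, since the displacement is orthogonal to $V$ and hence does not shorten it.

Each accepted move gains at least $\alpha^8/2$, and $Z_0\le\mathrm{poly}$. This bounds the number of moves. At the endpoint, let $\varrho=\|\nabla_VZ_0/n-Z_0V\|_F$. The move with $\xi=0$ would gain at least $h\varrho^2$, so $\varrho\le\alpha^3$. This completes (a).

If the Hessian on the sphere has top eigenvalue $\lambda$, the move with $\xi\ne0$ would gain at least $\lambda\alpha^2/2-\mathrm{poly}\cdot\alpha^3$. So $\lambda\le\mathrm{poly}\cdot\alpha$, which is (b). The same Taylor estimate for the moves of $g$, using Lemma 3(a), gives (c). ∎

At an endpoint, we replace $b_i$ by $\max(b_i,0)$, and then $a_i$ by $\sum_j\mathcal G_{ij}b_j$. These changes are negligible, and they make every configuration weight nonnegative.

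### D. Error analysis of step II

Step II prevents the annealing from drifting toward ever lighter components. For a set $T$ of labels, write $D(k,T)=\min_{l\in T}D(k,l)$.

**Lemma 6.** There are a nonempty set $T$ and a symmetric, entrywise nonnegative matrix $Y$ such that $\mathsf Y\approx\sum Y_{kl}|g_k\rangle\langle g_l|$ and

$$Y_{kl}\lesssim\Lambda^Ce^{-c[D(k,l)+D(k,T)]}.\tag{12}$$

For $k\in T$, the numbers $\nu_k$, $|s_k|$ and $Y_{kk}$ are at least $\Lambda^{-C}$.

*Proof.* The configuration in which every label is the $k$ of Lemma 4(e) shows that $Z_0(V_0)$ is noticeable. So Lemma 5 applies.

Let $k(i)$ be the first label of the pair $i$. In the definition of $b_i$, bound the three $a$-factors by the cube of the largest, and substitute $a=\mathcal Gb$. Lemmas 1 and 4 give

$$b_i\lesssim\tfrac12\Lambda^{C_1}\max_j\,e^{-cD(k(i),k(j))}\,b_j^3.\tag{13}$$

We may assume $C_1\ge3$. Call $i$ *heavy* if $b_i\ge\Lambda^{-C_1}$, and let $T$ consist of the first labels of the heavy pairs. It is nonempty because $\|V_*\|_F=1$.

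We claim that $b_i\le e^{-c'D(k(i),T)}$ for every non-heavy $i$ with $b_i$ more than twice the error in Eq. (13). Use induction in decreasing order of $b_i$, and let $j$ attain the maximum in Eq. (13).

- If $j$ is heavy, then $b_i\le\min(\Lambda^{-C_1},\Lambda^Ce^{-cD(k(i),T)})$. A weighted geometric mean proves the claim for a small $c'\le c/2$.
- If $j$ is not heavy, then $b_i\le e^{-cD(k(i),k(j))}b_j^2<b_j$. The induction hypothesis and $D(k(i),T)\le2D(k(i),k(j))+2D(k(j),T)$ prove the claim.

The definition of $b_i$ also gives $b_{(k,l)}\le\Lambda^Ce^{-cD(k,l)}$. Regard $a$ as a matrix and put $Y=WaW$. Equation (12) follows from these two bounds on $b$, together with Lemma 4(a,d). Since $V_*\approx\sum b_iu_i$, we similarly have $|v_{kl}|\lesssim\Lambda^Ce^{-cD(k,l)}$. Equation (8) now gives the expansion of $\mathsf Y$.

If $(k,l)$ is heavy, then some summand of $b_{(k,l)}$ is noticeable. Its $W$-factors show that $\nu_k$ is noticeable. By Lemmas 1 and 4(a), all its labels are within distance $O(L)$ of each other. Its $a$-factors show that $|s|$ is noticeable at one of these labels, and hence, by Lemma 4(c), at $k$ and $l$. Therefore

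$$Y_{kk}\ge\nu_k^4\,|s_k|^3|s_l|\,\Gamma_{kk}\Gamma_{kl}\,b_{(k,l)}$$

is noticeable. ∎

### E. Error analysis of step III

Put $x(g)=\min_{k\in T}\ell_\theta(g,k)$. In this subsection, $C$ and $c$ are independent of $n$.

**Lemma 7.** Let $n$ be a large enough constant. Suppose $x(g)=O(nL)$, and one run of the routine changes $g$ to $g'$. Then

$$x(g')\le(1-c)\,x(g)+CnL.$$

*Proof.* Write $x=x(g)$. The configuration whose labels all equal the minimizer in $T$ gives $Z_0(V_0,g)\ge\Lambda^{-Cn}e^{-x}$. Thus Lemma 5 applies. Some $F_{\mathbf{pq}}$ remains noticeable throughout the run. By Lemma 3(c,e), the covariance of the current Gaussian and its inverse therefore remain bounded by poly.

At the endpoint, draw a configuration with probability proportional to its weight. Every factor of the weight is at most $\Lambda^C$. Define the *cost* of a factor as $\ln(\Lambda^C/\text{factor})\ge0$. Let $\mathcal E$ be the expected total cost of all factors except $F_{\mathbf{pq}}$, and let $\mathcal E_F=\mathbb E[-\ln F_{\mathbf{pq}}(g')]$. The distribution has entropy at most $CnL$, so

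$$\mathcal E+\mathcal E_F\le x+CnL.\tag{14}$$

All distances $D$ below are at most poly, so we may discard events of negligible probability. By Lemmas 1, 4(a) and 6, each configuration has a center $g_*$ such that

$$\mathbb E\sum_{\text{labels }k}D(g_k,g_*)\le C(\mathcal E+1),\qquad\mathbb E\sum_r[D(p_r,T)+D(q_r,T)]\le C(\mathcal E+1).\tag{15}$$

The first sum runs over all labels of the configuration, with multiplicity. The main task is to replace $g_*$ by a single center that does not depend on the configuration.

*A spectral gap.* Choose two distinct legs uniformly, and let $i,i'$ be the pairs in their $a$-factors. Draw $j$ from $i$ with probability $\mathcal G_{ij}b_j/a_i$. Independently, draw $j'$ from $i'$ in the same way. By the definition of $b$, the law of $i$ is $\approx a_ib_i$. The law of $(i,j)$ is therefore $\approx b_i\mathcal G_{ij}b_j$, so $j$ has approximately the same law as $i$.

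Let $f$ be a real function on pairs, bounded by poly, with $\mathbb Ef(j)=0$. Put $\xi=\sum_jf(j)b_ju_j$. Then $\langle\xi,V\rangle\approx0$. Since $\mathcal G$ is entrywise nonnegative,

$$\|\xi\|_F^2\approx\sum_{i,j}f(i)f(j)\,b_i\mathcal G_{ij}b_j\lesssim\mathbb Ef(j)^2.$$

Also $\langle u_i,\xi\rangle\approx a_i\,\mathbb E[f(j)\mid i]$, which gives

$$\nabla_V^2Z_0(\xi,\xi)\approx n(n-1)Z_0\;\mathbb E[f(j)f(j')].$$

Lemma 5(b) yields $\mathbb E[f(j)f(j')]\lesssim\mathbb Ef(j)^2/(n-1)$. Consequently,

$$\mathbb Ef(j)^2\lesssim\mathbb E\,(f(j)-f(j'))^2.\tag{16}$$

*The steps are short.* Let $D_{ij}$ be the distance from $k(j)$ to the nearer label of $i$. By Lemma 4(d) and $a_jb_j\lesssim1$, the probability of $(i,j)$ is at most $Ce^{-cD_{ij}}/(a_ia_j)$. Take logarithms and expectations, and bound the entropy by $4L$. This gives

$$\mathbb ED_{ij}\le C\big(L+\mathbb E[-\ln a_i]\big)\le C(L+\mathcal E/n).$$

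By Eq. (15), the labels of $i$ and $i'$ have expected distance at most $C(\mathcal E+1)/n$ from $g_*$. Hence

$$\mathbb E\,D(k(j),k(j'))\le C(L+\mathcal E/n).$$

*A common center.* Apply Lemma 2 to the law of $k(j)$, and sum Eq. (16) over the entries of $\psi_{k(j)}$. We obtain a fixed Gaussian $o$ with

$$\mathbb E\,D(o,g_{k(j)})\le C(L+\mathcal E/n).$$

By the triangle inequality, the same bound holds for $\mathbb ED(o,g_*)$. Equation (15) and Lemma 3(b) then give

$$\mathbb E[-\ln F_{\mathbf{pq}}(o)]\le C(\mathcal E+nL).$$

*Contraction.* Keep the distribution fixed, and regard $\mathbb E[-\ln F_{\mathbf{pq}}(\cdot)]$ as a function of the Gaussian. Its gradient at $g'$ is $\approx-\nabla_gZ_0/Z_0\approx0$. By Lemma 3(a), it is convex along the curve from $g'$ to $o$, which has poly length. So $\mathcal E_F\le C(\mathcal E+nL)$. With Eq. (14), this gives

$$\mathcal E_F\le(1-2c_2)x+CnL,\qquad\mathcal E\le x+CnL,$$

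for an absolute $c_2>0$.

Finally, let $p$ be uniform among the $2n$ labels of $\mathbf p$ and $\mathbf q$. Lemma 3(c) gives $\mathbb E\,\ell_\theta(g',p)\le\mathcal E_F$. By Lemma 3(d) and Eq. (15),

$$x(g')\le\Big(\sqrt{\mathcal E_F}+\sqrt{C(\mathcal E+1)/n}\Big)^2\le(1+c_2)\mathcal E_F+\frac{C(\mathcal E+1)}{c_2n}.$$

For large $n$ this is at most $(1-c_2/2)x+CnL$. ∎

At the initial angle, Lemma 3(e) gives $x(g_0)\le1$. Doubling the angle multiplies $x$ by at most four. A constant number of applications of Lemma 7 then restores $x\le C_3nL$, for a suitable constant $C_3$. Errors do not accumulate between runs, because only the explicit Gaussian is carried over.

At $\theta=\pi/2$, the new anchor therefore has overlap at least $\Lambda^{-C_3n}$ with some $g_k$, $k\in T$. This component has noticeable weight. By Lemma 4(b), its overlap with every old anchor is negligible.

So while $\mathcal U$ has weight at least $\epsilon_1$, each round increases the number of component vertices having overlap at least $\Lambda^{-C_3n}$ with an anchor. After $K$ rounds, the weight of $\mathcal U$ is less than $\epsilon_1$. A round that starts with $\mathcal U$ already this light is harmless. We discard it if it exceeds the time or covariance bounds established above.

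### F. Error analysis of step IV

**Lemma 8.** The grid spacing, $\delta$, the truncation level and $1/\beta$ can all be chosen at least $(\eta/\Lambda)^{O(1)}$ so that the value of (6) is at most $5\epsilon_1$.

*Proof.* Join each $G_k$ that is connected to an anchor to $g_0$ by a path of Gaussian amplitudes. The path has three kinds of segment.

1. The state $R_\theta(G_k\otimes G_k)$ is a product. Its first factor has covariance $\Sigma_k$ and mean $(\cos\theta-\sin\theta)\mu_k$. This joins $G_k$ to $g_k$.
2. For adjacent vertices $g,g'$, normalize $v_\theta=(1\otimes\langle g'|)R_\theta(g\otimes g')$. This joins $g$ to $g'$. Since $\langle g'|v_\theta\rangle=\langle g'|g\rangle$, we have $\|v_\theta\|\ge\eta^{50}$.
3. Linear interpolation of the covariance joins an anchor to $g_0$.

Each path has $O(K)$ segments. Along them, the means, covariances, inverse covariances and their first two derivatives are bounded by poly. For the second kind, this holds because the inverse covariance is a Schur complement of a smoothly varying matrix with spectrum in $[1/\mathrm{poly},\mathrm{poly}]$.

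Each segment $G_t$ is generated by affine changes of variables. Thus $\dot G_t=-i\sum_jc_j(t)\Omega_jG_t$ with real poly coefficients, and

$$|G_1\rangle\langle G_1|-|G_0\rangle\langle G_0|=-i\sum_j\Big[\Omega_j,\int_0^1c_j(t)\,|G_t\rangle\langle G_t|\,dt\Big].$$

Sum over the segments, and over $k$ with weights $\pi_k$. The left side is within $2(\epsilon_1+K\eta^{50})$ of $\rho-|g_0\rangle\langle g_0|$.

Now make three replacements, in this order. Replace the integrals by Riemann sums on the grid, at cost poly times the spacing. Replace $\Omega_j$ by $H_j$, at cost $\mathrm{poly}\cdot\delta^2$. Finally, every grid state satisfies $|G_t\rangle\langle G_t|\preceq(\Lambda/\eta)^{O(1)}\tau$, so Eq. (A1) replaces it by a vector $\Psi z_t$ with $\|z_t\|\le(\Lambda/\eta)^{O(1)}$. Each cost can be made less than $\epsilon_1/2$. The corresponding weighted sums of $z_tz_t^\dagger$ are the required $B_j$. ∎

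**Lemma 9.** If the value of (6) is at most $5\epsilon_1$, then in time $(\Lambda/\eta)^{O(1)}$ we can compute a circuit that prepares $\rho$ with trace-norm error $O(\sqrt{\epsilon_1})$.

*Proof.* Take joint frames of $\rho$, of $|g_0\rangle\langle g_0|$, and of the truncation of $\tau$. Let $\mathsf V$ consist of their columns and those of all $H_j\Psi$, say $m$ columns in total. Then $\mathsf V=E(\mathsf V^\dagger\mathsf V)^{1/2}$ for an isometry $E$. The square root of a positive semidefinite estimate of $\mathsf V^\dagger\mathsf V$ therefore supplies coordinates for all these columns, to any inverse-polynomial accuracy. We choose this accuracy last.

Denote the resulting coordinate matrices by $\hat\rho$, $\hat\omega_0$, $\hat\Psi$ and $\hat\Psi_j$, where $\hat\Psi_j$ stands for $H_j\Psi$. Solve (6) in these coordinates. Put

$$J=-i\sum_j\hat\Psi_jB_j\hat\Psi^\dagger,\qquad\Delta=\hat\rho-\hat\omega_0-J-J^\dagger,$$

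so that $\|\Delta\|_1\le6\epsilon_1$. Split $\Delta=\Delta_+-\Delta_-$ into positive parts, let $\gamma=\epsilon_1/m$, and define

$$\omega(s)=\hat\omega_0+\Delta_++\gamma I+s(J+J^\dagger).$$

Then $\omega(1)=\hat\rho+\Delta_-+\gamma I$. In particular, $\omega(s)\succeq\gamma I$ on $[0,1]$.

Solve $\dot A=J\omega^{-1}A$ with $A(0)=\omega(0)^{1/2}$. The matrices $AA^\dagger$ and $\omega$ obey the same linear differential equation, so $AA^\dagger=\omega$. Hence $A$, $A^{-1}$ and the propagator $A(s)A(s')^{-1}$ are bounded by $(\Lambda/\eta)^{O(1)}$, and the equation can be integrated efficiently.

Define the Hermitian matrices

$$P_j=A^{-1}\hat\Psi B_j\hat\Psi^\dagger(A^\dagger)^{-1},$$

and let $\Phi=EA$. Since $\dot A=J(A^\dagger)^{-1}$, we have

$$\dot\Phi=-i\sum_jH_j\Phi P_j$$

up to the coordinate error times $(\Lambda/\eta)^{O(1)}$. Regard $\Phi$ as a vector in $L^2(\mathbb R^d)\otimes\mathbb C^m$. The last equation is then Schrödinger evolution under the known Hamiltonian $\sum_jH_j\otimes P_j(s)^T$. Unitarity ensures that its errors only add.

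The Powers–Størmer inequality $\|\sqrt A-\sqrt B\|_F^2\le\|A-B\|_1$ [21] places $\Phi(0)$ within $O(\sqrt{\epsilon_1})$ of $g_0\otimes\bar v$, up to a global phase. Here $v$ is the top eigenvector of $\hat\omega_0$.

The circuit prepares this product state, simulates the Hamiltonian for unit time, and discards the second register. The reduced state of $\Phi(1)$ is $E\omega(1)E^\dagger$, which is within $O(\epsilon_1)$ of $\rho$. ∎

### G. Runtime

Fix $n$ as in Lemma 7. Then fix $c_*$ so large that every negligible quantity is smaller than the noticeable quantities with which it was compared. Only finitely many exponents are involved.

There are $K$ rounds, each with $O(L)$ ascent runs. Every frame has dimension $(\Lambda/\eta)^{O(1)}$, and every measured quantity involves a constant number of registers. The convex programs have polynomial size and need inverse-polynomial accuracy. The comparison solutions in Lemma 4 satisfy the approximate constraints with room for estimation error.

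A union bound over all estimates gives success probability at least $2/3$. The total time is $(\Lambda/\eta)^{O(1)}=\Lambda^{O(1)}$. Lemmas 8 and 9, with $\epsilon_1=c\epsilon^2$, complete the proof of Theorem 1. ∎

## V. Discussions

Step III resembles an annealed EM algorithm. The matrix $V$ acts as a soft assignment to one cluster, and the update of $g$ fits a Gaussian to that cluster. The local optima of this objective are useful ones. If the assignment spreads over distant covariances, Eq. (16) fails and a second-order move improves the objective.

Overlapping components never have to be told apart. One anchor suffices for each connected part of the overlap graph, because step IV follows the overlaps without identifying them. Nor does the algorithm look for the best Gaussian approximation to $\rho$. For general states, that task has no fully polynomial algorithm unless $\mathsf{NP}\subseteq\mathsf{BQP}$ [11].

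The theorem has four limitations.

- The comparison with Ref. [8] is between two kinds of input. We do not claim that $\rho$ can be prepared from classical data in a quantum memory.
- The output is a quantum generator. It gives neither the parameters nor a density evaluator.
- The cost is polynomial in $\kappa$, rather than in $\ln\kappa$, and the exponent is large.
- The proof uses real Gaussian amplitudes and the mixed form (1). It does not cover complex Gaussian wavefunctions, or the pure state whose amplitude is the square root of the mixture density.

## VI. Conclusion

Every Gaussian mixture with polynomially bounded parameters can be learned, as a quantum generator, in polynomial time from quantum samples with hidden labels. The guarantee holds in trace distance and needs no assumption on separation or weights. Extending it to all mixtures of pure bosonic Gaussian states would require a replacement for the positivity used in Lemma 5.

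## Appendix A: Quantum preliminaries

### 1. Registers

Each coordinate is stored on a grid with $\mathrm{poly}(\Lambda)$ bits, of exponentially large range and exponentially small spacing. The input amplitudes are sampled on this grid. A Gaussian unitary is a product of Fourier transforms and multiplications by quadratic phases, so it and its controlled version have polynomial-size circuits.

The estimated quantities involve a constant number of these unitaries, applied to states dominated by polynomial multiples of mixtures of Gaussians with poly parameters. Gaussian tail bounds and Poisson summation make their discretization errors exponentially small. Lemma 9 uses no property of the $H_j$ beyond their being bounded, Hermitian and implementable, so it applies directly on the grid. We therefore use continuum notation.

### 2. Truncation

Let $f$ be a smooth step from $0$ on $[0,\lambda/2]$ to $1$ on $[\lambda,1]$. Define $[\tau]_\lambda=f(\tau)\tau f(\tau)$.

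Controlled evolution $e^{-i\tau t}$ can be implemented to error $\zeta$ from $O(t^2/\zeta)$ copies of $\tau$ [14]. Approximate $f$ by a trigonometric polynomial, apply it as a linear combination of unitaries, and postselect. This prepares the normalized truncation and estimates its trace, to any inverse-polynomial accuracy. In both of our uses the trace is inverse polynomial or larger.

If $\Psi$ is a frame of $[\tau]_\lambda$ and $|G\rangle\langle G|\preceq\beta\tau$, there is a vector $z$ with

$$\|z\|^2\le\beta,\qquad\|G-\Psi z\|^2\le\beta\lambda.\tag{A1}$$

Indeed, conjugating the hypothesis by $f(\tau)$ shows that $f(\tau)G=\Psi z$ with $\|z\|^2\le\beta$. Conjugating it by $1-f(\tau)$ gives the error bound.

### 3. Frames

The random purification theorem [13] states the following. From $N$ copies of a state of rank at most $r$, one can produce $N$ copies of a single uniformly random purification, with purifying space $\mathbb C^r$. The time is polynomial in $N$, the number of qubits, and the logarithm of the inverse error.

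A purification has the form $\sum_a\Psi e_a\otimes|a\rangle$ for a frame $\Psi$. The expectation of $O\otimes|a\rangle\langle b|$ in it is $(\Psi^\dagger O\Psi)_{ab}$. We purify all the required copies at once, so the frame stays fixed.

For joint frames of several states, purify their mixture with an added flag that records which state was used. Off-diagonal operators on the flag give the cross matrices.

The same identity on a constant number of copies estimates $(\Psi^\dagger)^{\otimes q}O\Psi^{\otimes q}$. We use Hadamard tests for products of Gaussian unitaries, Gaussian projectors and register permutations. Traces of operator products are expectations of cyclic permutations, so this supplies all coefficients of Eqs. (4) and (5). The operators in $\mathcal Q$ are measured directly and have polynomially bounded variance.

### 4. Hamiltonian simulation

A linear combination of implementable unitaries can be simulated in time polynomial in its size, the sum of the absolute values of its coefficients, and the inverse error [22]. Each $H_j$ is a combination of two Gaussian unitaries. The Hamiltonian of Lemma 9 has a polynomially bounded derivative in $s$, so a piecewise constant approximation suffices.

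## Appendix B: Inequalities for error analysis

*Proof of Lemma 1.* The upper bound is the triangle inequality through $g^{\otimes N}=\mathsf H_Ng^{\otimes N}$.

For the lower bound, put $y^2=-\ln t$ and index the registers by $\mathbb F_2^j$. The matrix $R\,\mathrm{diag}(1,-1)R^T$ is the swap. Hence every shift $r\mapsto r+v$ has the form $\mathsf H_NE\,\mathsf H_N^T$ with $E$ a diagonal sign matrix. Every shift therefore fixes $\mathsf H_Ng_{\mathbf l}$, and the triangle inequality gives

$$\sum_rD(k_r,k_{r+v})\le4y^2.$$

Averaging over $v$ yields a Gaussian $g$ among the $g_{k_r}$ with $\sum_rD(g_{k_r},g)\le4y^2$. Another triangle inequality gives $\sum_rD(g_{l_r},g)\le9y^2$. ∎

*Proof of Lemma 2.* Let $\phi(t)=\mathrm{sgn}(t)\min(|t|,\sqrt{|t|})$, and let $\Phi(t)=\int_0^t\phi$. Choose $\Sigma_o$ to minimize the coercive function

$$\mathbb E\,\mathrm{tr}\,\Phi\big(\ln(\Sigma_o^{-1/2}\Sigma_k\Sigma_o^{-1/2})\big).$$

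Comparison with $\Sigma_o=I$ gives the stated size bounds. Change variables so that $\Sigma_o=I$, and put $\psi_k=\phi(\ln\Sigma_k)$. Stationarity gives $\mathbb E\psi_k=0$. If $e^{t_a}$ are the eigenvalues of $\Sigma_k$, then

$$D(o,g_k)=\tfrac12\sum_a\ln\cosh(t_a/2)\le\|\psi_k\|_F^2.$$

Let $D(\lambda)$ be the value of $D$ for the covariances $\Sigma_k+\lambda I$ and $\Sigma_l+\lambda I$, and let $P,Q$ be their inverses. Operator convexity of the inverse gives

$$D''(\lambda)\ge\tfrac14\mathrm{tr}P^2+\tfrac14\mathrm{tr}Q^2-\tfrac18\mathrm{tr}(P+Q)^2=\tfrac18\|P-Q\|_F^2.$$

Also $D(0)=\int_0^\infty\lambda D''(\lambda)\,d\lambda$. Let $(e^{t_a},e_a)$ and $(e^{t'_b},e'_b)$ be the eigenpairs of $\Sigma_k$ and $\Sigma_l$. Integrating gives

$$D(k,l)\ge\tfrac18\sum_{a,b}\langle e_a,e'_b\rangle^2\Big[(t_a-t'_b)\coth\tfrac{t_a-t'_b}2-2\Big].$$

The bracket is at least $c\,\phi(t_a-t'_b)^2$, and $|\phi(t)-\phi(t')|\le2\phi(|t-t'|)$. Since

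$$\|\psi_k-\psi_l\|_F^2=\sum_{a,b}\langle e_a,e'_b\rangle^2\big(\phi(t_a)-\phi(t'_b)\big)^2,$$

the last claim follows. ∎

*Proof of Lemma 3.* We have $-\ln F_{\mathbf{pq}}=D\big(g_{\mathbf p}\otimes g,\ U_\theta(g_{\mathbf q}\otimes g)\big)$. Parts (b) and (d) follow from the triangle inequality, using $U_\theta g^{\otimes(n+1)}=g^{\otimes(n+1)}$ and $U_{2\theta}=U_\theta^2$.

Up to an additive constant, the same quantity equals

$$\tfrac12\ln\det\big[\Sigma_{\mathbf p}\oplus\Sigma_g+U_\theta(\Sigma_{\mathbf q}\oplus\Sigma_g)U_\theta^T\big]-\tfrac12\ln\det\Sigma_g.$$

Along the curve in (a), the second term is affine in $t$. By the Cauchy–Binet formula, the first determinant is a nonnegative combination of exponentials $e^{\gamma t}$ with $|\gamma|\le2d\|E\|$. Its logarithm is convex, and its first two derivatives are a mean and a variance of $\gamma$. This proves (a).

Change variables so that $\Sigma_g=I$, and put $z=\cos\theta$. The operator $\mathsf F$ acts as $z^{N_g}$ on the symmetric combination of the $n$ registers. It is positive semidefinite, so $F_{\mathbf{pq}}^2\le F_{\mathbf{pp}}F_{\mathbf{qq}}$.

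In $g_{\mathbf p}$, that combination is a centered Gaussian state. Its position covariance is $A=\frac1n\sum_r\Sigma_{p_r}$, and its momentum covariance is $B/4$, where $B=\frac1n\sum_r\Sigma_{p_r}^{-1}$. There are no cross terms. Integrating the product of the Wigner functions gives

$$-\ln F_{\mathbf{pp}}=\tfrac12\ln\det\frac{(1-z)A+(1+z)I}2+\tfrac12\ln\det\frac{(1-z)B+(1+z)I}2.$$

Equal labels give (e). Concavity of $\ln\det$ gives (c). ∎
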